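\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\begin{center}
{\bf {\Large Plans orthogonal through other factors:\\ information bounds and nearly saturated series}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt {\bf {\large Abstract}}
\vskip5pt

Bagchi and Bagchi (2020) constructed plans for $s$-level factors that are orthogonal through a pair of factors. These plans use a fraction of about $2/s$ of the degrees of freedom and, for large $s$, lose nearly half of the information on each of the remaining factors. We prove a lower bound for the loss of information when two equireplicate $s$-level factors are orthogonal through any set of factors. When the number of runs is $\lambda s^2+s$ and $s\ge3$, equal replication is not needed.

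For every $t\ge2$ and $\epsilon>0$, and all sufficiently large odd prime powers $s$, we construct plans on $O(s^2)$ runs that attain the bound, use at least a fraction $1-\epsilon$ of the degrees of freedom, and are orthogonal through $t$ factors but through no proper subset of them. For prime powers $s\equiv3\pmod 4$ and $t<s$, the bound is also attained by an explicit plan for $s+1$ factors on $s(ts+1)$ runs. A further series, with fewer than $s^2$ runs, meets the bound on the loss up to a constant factor.

\section{Introduction}

Two factors of a main effect plan may be non-orthogonal and yet become orthogonal once certain other factors are eliminated. This is the adjusted orthogonality of Eccleston and Russell (1975). Morgan and Uddin (1996) and Bagchi (2010) made use of it with nuisance factors eliminated, and Bagchi (2007, 2019) with one treatment factor eliminated. Bagchi and Bagchi (2020), referred to below as BB, studied plans in which any two factors outside a set $T$ are orthogonal through $T$. When $|T|=2$, such a plan is called a plan orthogonal through a pair (POTP).

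For a prime power $s\equiv 3\pmod 4$ and a Hadamard order $h\equiv0\pmod 4$, Theorem 4.2 of BB gives a POTP for an $s^{2h}$ experiment on $hs(s-1)$ runs. We know of no other published series that needs both factors of $T$. The series is expensive in two ways. It has $2h$ factors where the degrees of freedom would allow about $hs$. Also, although each level is replicated $h(s-1)$ times, the information on a normalised contrast of a factor outside $T$ is only $hs/2$.

In this paper we ask how much of this cost is unavoidable. Write $n=rs$ for the number of runs, $m$ for the number of factors and $\mu_A$ for the least information on a normalised contrast of the factor $A$. We prove the following.

(a) Suppose $r\equiv e\pmod s$, $0\le e<s$. If two equireplicate $s$-level factors are orthogonal through any set, then one of them has $r-\mu_A\ge\sqrt{e(s-e)/(s-1)}$. When $e=1$, $r>1$ and $s\ge3$, this holds for arbitrary replications [see Theorem \ref{loss}].

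(b) Keep the incidence matrix of the pair as in BB, and keep all incidence matrices completely symmetric. If $s>4h^2+2$, then a connected POTP has at most $2h+1$ factors. This number is attained whenever $2h$ is a Hadamard order [see Theorem \ref{rigid}].

(c) Without complete symmetry much more is possible. For any $t\ge2$, $\epsilon>0$ and odd prime power $s$, there are plans orthogonal through $t$ factors, all of them needed, with $m\ge(1-\epsilon)n/s$ and $\mu_A=r-1$ outside $T$. They attain the bound in (a), and no connected plan has more than $(n-1)/(s-1)$ factors. For fixed $t,\epsilon$ and large $s$ they have $O(s^2)$ runs. Such plans also exist when $s$ and $t$ are both powers of 2, so POTPs are covered for every prime power [see Theorem \ref{main}]. For prime powers $s\equiv3\pmod4$ there is a small explicit series [see Theorem \ref{small}].

(d) On fewer than $s^2$ runs, no two $s$-level factors are orthogonal in the usual sense. We give a series of POTPs in this range whose loss is within a constant factor of the bound in (a) [see Theorem \ref{sparse}].

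Section 2 fixes the notation, Section 3 contains the bounds and Section 4 the constructions.

\section{Preliminaries}

We use the additive fixed effects model with uncorrelated errors of equal variance. Unless stated otherwise, every factor has $s$ levels, all of which occur.

\begin{nota}
(a) $X_A$ is the $n\times s$ run versus level incidence matrix of the factor $A$, and $N_{AB}=X_A'X_B$. We put $r=n/s$, and call $A$ equireplicate if each level occurs $r$ times.

(b) For a set $S$ of factors, $X_S=[1_n,\;X_A:A\in S]$, and $P_S$ is the orthogonal projection on its column space ${\cal C}(X_S)$. The set $S$ is connected if $X_S$ has rank $1+|S|(s-1)$. A plan is connected if its set of factors is.

(c) The C-matrix of $A$ is $C_A=X_A'(I-P_{\bar A})X_A$, where $\bar A$ is the set of all other factors. A contrast is a vector with sum zero, and $\mu_A$ is the minimum of $p'C_Ap$ over contrasts $p$ of norm one.

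(d) $J$ is an all-one matrix and $e_x$ is the unit vector of the level $x$. A matrix $aI+bJ$ is called completely symmetric.
\end{nota}

\begin{defi}
(a) (BB) Two factors $A,B\notin T$ are {\bf orthogonal through $T$}, written $A\bot_TB$, if $X_A'(I-P_T)X_B=0$. A plan is orthogonal through $T$ if this holds for all distinct $A,B\notin T$.

(b) A plan with at least two factors outside $T$ is {\bf strictly orthogonal through $T$} if, for all distinct $A,B\notin T$ and every set $S$ of factors containing neither of them,
$$A\bot_SB\iff T\subseteq S.$$
\end{defi}

Usual orthogonality is the case $S=\emptyset$. Thus, for non-empty $T$, strictness excludes orthogonal arrays, as well as plans in which some member of $T$ plays no role. All the constructions of Section 4 are verified through the next lemma.

\begin{lem}\label{common}
Let $T$ be connected, with at least two factors outside it. Suppose $W=P_TX_A$ is the same for all $A\notin T$. Suppose also that the matrices $Z_A=X_A-W$ have rank $s-1$ and satisfy $Z_A'Z_B=0$ for $A\ne B$. Then the following hold.

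(a) The plan is connected and $C_A=Z_A'Z_A$ for $A\notin T$.

(b) If ${\cal C}(W)\not\subseteq{\cal C}(X_S)$ for every proper subset $S$ of $T$, then the plan is strictly orthogonal through $T$.
\end{lem}

{\bf Proof :} The model space is the orthogonal sum of ${\cal C}(X_T)$ and the spaces ${\cal C}(Z_A)$. Omitting a factor $A\notin T$ removes just the summand ${\cal C}(Z_A)$. This gives (a).

If $A,B\notin S\cup T$ are distinct, then $Z_A$ and $Z_B$ are orthogonal to ${\cal C}(X_S)$. So
$$X_A'(I-P_S)X_B=W'(I-P_S)W.$$
This vanishes exactly when ${\cal C}(W)$ lies in ${\cal C}(X_S)\cap{\cal C}(X_T)$. By connectedness that intersection is ${\cal C}(X_{S\cap T})$, and (b) follows. $\Box$

\section{Limits of orthogonality through other factors}

In the first theorem the set $T$ is arbitrary, and factors other than $A,B$ may have any numbers of levels.

\begin{theo}\label{loss}
Let $A,B$ be $s$-level factors with $A\bot_TB$.

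(a) If both are equireplicate and $r\equiv e\pmod s$, $0\le e<s$, then
$$(r-\mu_A)(r-\mu_B)\ge\frac{e(s-e)}{s-1}.$$

(b) If $s\ge3$ and $n=\lambda s^2+s$ for a positive integer $\lambda$, then $\min(\mu_A,\mu_B)\le r-1$, whatever the replications are.
\end{theo}

{\bf Proof :} The hypothesis says that $N_{AB}=(P_TX_A)'(P_TX_B)$. We also use the fact that $X_A'(I-P_T)X_A-C_A$ is non-negative definite, and likewise for $B$.

{\bf Proof of (a):} For a unit contrast $p$ we have $\|P_TX_Ap\|^2\le r-\mu_A$, and similarly for $B$. The matrix $M=N_{AB}-(r/s)J$ has zero row and column sums. It therefore has at most $s-1$ non-zero singular values, each with square at most $(r-\mu_A)(r-\mu_B)$. On the other hand, each row of $N_{AB}$ consists of $s$ integers with sum $r$. So each row of $M$ has squared norm at least $e(s-e)/s$. Summing over the rows gives (a).

{\bf Proof of (b):} Suppose $\mu_A,\mu_B>\lambda s=r-1$. Write the replication numbers of $A$ and $B$ as $\lambda s+d_x$ and $\lambda s+d'_y$, so that $\sum d_x=\sum d'_y=s$. The diagonal entries of $C_A$ are at least $\mu_A(1-1/s)>\lambda(s-1)$. Hence
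\begin{equation}\label{diag}
(\lambda s+d_x)^2/n\le\|P_TX_Ae_x\|^2<\lambda+d_x .
\end{equation}
The outer inequality simplifies to $d_x^2<s[\lambda+d_x(\lambda(s-2)+1)]$, which forces $d_x\ge0$. At most one $d_x$ is zero, since the contrast between two such levels would give $\mu_A\le\lambda s$. So $(d_x)$ is either $(1,\dots,1)$ or a permutation of $(0,2,1,\dots,1)$. The same holds for $(d'_y)$. By (\ref{diag}) and the Cauchy--Schwarz inequality,
$$N_{AB}(x,y)<\lambda+(d_x+d'_y)/2 .$$
If $B$ is equireplicate, choose $x$ with $d_x=1$. All entries of row $x$ are then at most $\lambda$, although their sum is $\lambda s+1$. By symmetry $A$ is not equireplicate either. Now choose $x$ with $d_x=0$. All entries of row $x$ are at most $\lambda$, and the one with $d'_y=0$ is smaller. But their sum is $\lambda s$, a contradiction. $\Box$

\vspace{.5em}

In the plans of BB the pair $A_1,A_2$ has incidence matrix $h(J-I)$, and all incidence matrices are completely symmetric. For large $s$, we now show that these two features leave room for only one more factor.

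\begin{theo}\label{rigid}
Consider connected plans for an $s^m$ experiment that are orthogonal through $T=\{A_1,A_2\}$, have $N_{A_1A_2}=h(J-I)$, and have every $N_{AB}$ completely symmetric.

(a) If $s>4h^2+2$, then $m\le2h+1$, and all but at most one of the factors outside $T$ have $\mu_A\le hs/2$.

(b) If $s\ge4$ and $2h$ is a Hadamard order, there is such a plan with $m=2h+1$.
\end{theo}

{\bf Proof :} Write $X_1,X_2$ for the design matrices of $A_1,A_2$. For $x\ne y$, the $h$ runs with $(A_1,A_2)=(x,y)$ will be called the cell $(x,y)$.

(a) For $A\notin T$, let $h-\alpha_A$ and $h-\beta_A$ be the off-diagonal entries of $N_{AA_1}$ and $N_{AA_2}$. These matrices act on contrasts as the scalars $s\alpha_A-h$ and $s\beta_A-h$. The factor $A$ agrees with $A_1$ in $\alpha_As(s-1)$ runs and with $A_2$ in $\beta_As(s-1)$ runs. Since $A_1$ and $A_2$ never agree, the integer $\delta_A=h-\alpha_A-\beta_A$ lies between $0$ and $h$.

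On contrasts, the maps $X_1+X_2$ and $X_1-X_2$ have orthogonal images, and they multiply squared norms by $2h(s-2)$ and $2hs$ respectively. So, for a unit contrast $p$, the relation $A\bot_TB$ gives
$$2h\,p'N_{AB}p=\frac{(h(s-2)-s\delta_A)(h(s-2)-s\delta_B)}{s-2}+s(\alpha_A-\beta_A)(\alpha_B-\beta_B).$$
Here $p'N_{AB}p$ is an integer, by complete symmetry. Hence $s-2$ divides $s^2\delta_A\delta_B$, and so it divides $4\delta_A\delta_B$. As $4h^2<s-2$, we get $\delta_A\delta_B=0$. Thus $\delta_A=0$ for all $A\notin T$, with at most one exception.

Let $\delta_A=0$, so that $A$ agrees with $A_1$ or $A_2$ in every run. Connectedness gives $0<\alpha_A<h$. Let $\xi_A$ be the indicator of the runs where $A=A_1$, minus the constant $\alpha_A/h$. In the cell $(x,y)$, the number of runs with $A=y$ is $N_{AA_1}(y,x)=h-\alpha_A$. So on each cell $\xi_A$ is non-zero and has sum zero.

At a run $u$ of this cell, the row of $Z_A=X_A-(\alpha_AX_1+\beta_AX_2)/h$ is $\xi_A(u)(e_x-e_y)'$. It follows that $Z_A=(I-P_T)X_A$. If also $\delta_B=0$, then for $x\neq y$
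\begin{equation}\label{cells}
(Z_A'Z_B)(x,y)=-\sum_u\xi_A(u)\xi_B(u),
\end{equation}
where $u$ ranges over the cells $(x,y)$ and $(y,x)$. The restrictions of the $\xi_A$ to these two cells are therefore non-zero orthogonal vectors in a space of dimension $2h-2$. So $m\le2+1+(2h-2)$. Taking $B=A$ in (\ref{cells}) shows that $Z_A'Z_A$ acts on contrasts as $2s\alpha_A(h-\alpha_A)/h\le hs/2$.

(b) Take a Hadamard matrix of order $2h$ whose first row is all ones. Replace that row by the negative of the second. For each pair of levels $x<y$, form $2h$ runs by writing $x$ for $+1$ and $y$ for $-1$. The rows are the factors, the first two being $A_1,A_2$. Every other row $A$ has $\alpha_A=\beta_A=h/2$, and by (\ref{cells}) the matrices $Z_A$ are mutually orthogonal and of rank $s-1$.

Add the factor $A_0=L(A_1,A_2)$, where $L$ is a Latin square with $L(x,x)=x$; such a square exists for all $s\ge3$. This factor is constant on cells, hence orthogonal to every $Z_A$. Its incidence matrix with each other factor is $h(J-I)$. The remaining incidence matrices, apart from $N_{A_1A_2}$, have all off-diagonal entries equal to $h/2$. Finally, on contrasts $A_0,A_1,A_2$ have Gram matrix $h(sI_3-J_3)\otimes I_{s-1}$, which is non-singular for $s\ge4$. So the plan is connected. $\Box$

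\section{Construction of plans orthogonal through other factors}

\subsection{Plans attaining the bound}

We begin with a criterion for an initial array to generate a plan with $\mu_A=r-1$.

\begin{nota}
(a) $\Gamma$ is an abelian group of order $s$, used as the set of levels, and $\psi$ is a non-trivial character of $\Gamma$. For rows $x,y$ of an array over $\Gamma$ we put
$$\langle x,y\rangle=\sum_\omega\psi(x(\omega)-y(\omega)),$$
where $\omega$ ranges over the columns.

(b) To {\bf develop} an array with $v$ columns, adjoin a column of zeros, and then add each element of $\Gamma$ in turn to all the entries. With rows as factors, this gives an equireplicate plan on $s(v+1)$ runs, so that $r=v+1$.

(c) For odd $q$, $\eta$ is the quadratic character of the field $\F_q$. For a non-trivial additive character $\psi$ of $\F_q$ we put $G=\sum_z\psi(z^2)$. It is well known that $|G|^2=q$, $\bar G=\eta(-1)G$ and $\sum_z\psi(az^2)=\eta(a)G$ for $a\ne0$.
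\end{nota}

\begin{lem}\label{develop}
Consider an array over $\Gamma$ with $v$ columns, $t$ rows $y_c$ and at least two further rows $x$. Suppose that for each non-trivial $\psi$ there is a number $U$ such that

(i) $\langle x,x'\rangle=0$ for $x\ne x'$;

(ii) $\langle x,y_c\rangle=U$ for all $x$ and $c$;

(iii) the matrix $K=((\langle y_c,y_d\rangle+1))$ is non-singular, with all row sums $t|U+1|^2$.

\noindent Then $s$ divides $v$, and the developed plan is connected and strictly orthogonal through $T=\{y_c\}$. For $A\notin T$ we have $C_A=(r-1)(I-J/s)$. For $A\in T$, $\mu_A$ is at least half of the least eigenvalue of the matrices $K$.
\end{lem}

{\bf Proof :} By (i), $x-x'$ takes all values equally often, so $s$ divides $v$. View $\psi$ as a vector indexed by the levels and put $w_A=X_A\psi/\sqrt s$. Vectors coming from different characters are orthogonal, so each $\psi$ may be treated separately. If $A,B$ have rows $x,y$, the inner product of $w_A$ and $w_B$ is $\langle x,y\rangle+1$. In particular $K$ is the Gram matrix of the vectors $w_c$ of the factors in $T$. Hence $T$ is connected.

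Put $u=U+1$, which is non-zero by (iii), and
$$f=\frac{u}{t|u|^2}\sum_cw_c .$$
By (iii), $\|f\|^2=1$ and $f$ has inner product $u$ with each $w_c$. So, by (ii), $f=P_Tw_A$ for every $A\notin T$. By (i), the vectors $w_A-f$ have mutual inner products $1-1=0$ and squared norm $r-1$. Further, $f$ is not in the span of a proper subset of the $w_c$. Lemma \ref{common} now gives everything except the last statement.

The $k=m-t$ vectors $w_A$, $A\notin T$, have Gram matrix $vI+J$, and $k\le v$ by (i). After they are eliminated, the Gram matrix of the $w_c$ becomes
$$K-\frac{k}{v+k}\,|u|^2J .$$
By (iii), $K-|u|^2J$ is non-negative definite. So the matrix displayed is at least $K/2$, and the last statement follows. $\Box$

\begin{theo}\label{small}
Let $s\equiv3\pmod4$ be a prime power and $1\le t\le s-1$. There is a connected plan for an $s^{s+1}$ experiment on $s(ts+1)$ runs that is strictly orthogonal through a set $T$ of $t$ factors. It has $C_A=ts(I-J/s)$ for $A\notin T$, attaining the bound of Theorem \ref{loss}, and $\mu_A\ge ts/2$ for $A\in T$.
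\end{theo}

{\bf Proof :} Take $\Gamma=\F_s$ and index the columns by $(j,z)\in\Z_t\times\F_s$. Fix distinct $i_1,\dots,i_{t-1}\in\F_s$. For each of the other $s-t+1$ elements $i$, and for $c\in\Z_t$, put
$$x_i(j,z)=(z-i)^2,\qquad y_c(j,z)=\begin{cases}0&\mbox{if }j=c,\\ (z-i_{c-j})^2&\mbox{otherwise.}\end{cases}$$
For $i\ne i'$, the function $(z-i)^2-(z-i')^2$ permutes $\F_s$. Hence $\langle x_i,x_{i'}\rangle=0$ and $\langle x_i,y_c\rangle=G$. Also $\langle y_c,y_d\rangle=G+\bar G=0$ for $c\ne d$, since $\eta(-1)=-1$. So $K=tsI+J$, with row sums $t(s+1)=t|G+1|^2$. Lemma \ref{develop} applies with $U=G$. $\Box$

\vspace{.5em}

{\bf Example :} For a $7^8$ experiment, the POTP of BB has 168 runs and that of Theorem \ref{small} has 105. In both, the six factors outside $T$ have $C_A=14(I-J/7)$. In general, for $s+1$ factors the series of BB needs at least $(s^3-s)/2$ runs, against $2s^2+s$ here.

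\vspace{.5em}

{\bf Remark 4.1:} In a developed plan, the $r$ initial columns define a factor with $r$ levels that is orthogonal to all the others in the usual sense. For $t=1$, adding it to Theorem \ref{small} gives a saturated plan for an $s^{s+1}(s+1)$ experiment. The case $s=3$, $t=1$ is the plan $A_3(12)$ of Bagchi (2007).

\subsection{Nearly saturated plans attaining the bound}

The plans of Theorem \ref{small} have about $r/t$ factors. Our main result raises this to almost $r$.

\begin{theo}\label{main}
Let $t\ge2$ and $0<\epsilon<1/2$.

(a) There is an integer $\lambda$, depending only on $t$ and $\epsilon$, with the following property. For every odd prime power $q>\lambda^24^\lambda$ and every divisor $s>1$ of $q$, there is a connected equireplicate plan for an $s^m$ experiment on $n=s(\lambda q+1)$ runs that is strictly orthogonal through a set $T$ of $t$ factors and satisfies
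\begin{gather*}
m\ge(1-\epsilon)\,n/s,\\
C_A=(r-1)(I-J/s)\ \mbox{ for }A\notin T,\qquad \mu_A\ge(1/2-\epsilon)\,r\ \mbox{ for }A\in T .
\end{gather*}

(b) If $s\ge2$ and $t$ are powers of $2$, a plan with these properties exists for infinitely many $n\equiv s\pmod{s^2}$.
\end{theo}

All these plans attain the bound of Theorem \ref{loss}. With $q=s$, the plan in (a) has $\lambda s^2+s$ runs, and its main effects use at least a fraction $(1-\epsilon)(1-1/s)$ of the $n-1$ degrees of freedom.

We need an almost complete set of orthogonal rows, each having the same inner product with all the $y_c$. We build it from generalised Hadamard matrices over $\Gamma$, that is, square arrays in which $\langle x,x'\rangle=0$ for distinct rows and all non-trivial $\psi$. The labels in the next lemma will be used to transfer the array from $\Z_2$ to $\F_q$. We write $[g]=\{1,\dots,g\}$.

\begin{lem}\label{array}
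Let $t\ge2$. Suppose there are generalised Hadamard matrices over $\Gamma$ of orders $a,b,g$, where $t$ divides $a$, $b>t$ and $ab=tg$. Then there is an array over $\Gamma$ with $tg^2$ columns, $tg(g-a)$ rows $x$ and $t$ rows $y_c$, $c\in\Z_t$, together with labels $\theta(x)$ and $\theta_c(\omega)$ in $[g]\times\Z_t$, such that the following hold for every non-trivial $\psi$.

(i) For each column $\omega$, the $t$ labels $\theta_c(\omega)$ are distinct.

(ii) $\langle x,x'\rangle=0$ for $x\ne x'$.

(iii) The columns with $\theta_c(\omega)=\theta$ contribute $g$ to $\langle x,y_c\rangle$ if $\theta=\theta(x)$, and $0$ otherwise.

(iv) For $c\ne d$, the columns with $(\theta_c(\omega),\theta_d(\omega))=(\theta,\theta')$ contribute $g$ to $\langle y_c,y_d\rangle$ if, for some $l>g-t$,
$$(d,\theta,\theta')=(c+1,(l,0),(l,1))\quad\mbox{or}\quad(d,\theta,\theta')=(c-1,(l,1),(l,0)).$$
Otherwise they contribute $0$.
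\end{lem}

{\bf Proof :} Let $H_1,H_2,H_3$ be the matrices of orders $a,b,g$. Select $t$ rows $k_\tau$, $\tau\in\Z_t$, of $H_2$. View them as functions of $(p_1,p_2)\in[a]\times[b]$ that depend only on $p_2$. Adding a row of $H_1$, as a function of $p_1$, to an unselected row of $H_2$, as a function of $p_2$, gives $a(b-t)=t(g-a)$ further functions. Name them $o_\theta$, $\theta\in[g-a]\times\Z_t$. The $o_\theta$ are mutually orthogonal. Moreover,
\begin{equation}\label{line}
\begin{array}{c}
\mbox{on each line $p_1=$ constant, $k_\tau$ is orthogonal}\\
\mbox{to every $o_\theta$ and to every other $k_{\tau'}$.}
\end{array}
\end{equation}

The columns of the array are the triples $\omega=(l,p_1,p_2)\in[g]\times[a]\times[b]$. Those with a given $l$ form section $l$. For $\theta=(l_0,\tau)\in[g-a]\times\Z_t$ and $i\in[g]$, define a row $x$ with label $\theta(x)=\theta$ by
$$x(l,\cdot,\cdot)=H_3(i,l)-H_3(i,l_0)+\begin{cases}k_\tau&\mbox{if }l=l_0,\\ o_\theta&\mbox{otherwise.}\end{cases}$$
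Fix a map $j:[a]\to\Z_t$ taking each value $a/t$ times. Put
$$\theta_c(\omega)=(l,\,c+j(p_1)),\qquad y_c(\omega)=k_{c+j(p_1)}(p_2),$$
except that in the last $t$ sections $y_c$ uses $k_0$ in place of $k_1$. The labels are not altered there.

Property (i) is clear. Two rows $x$ with different labels are orthogonal on every section. Two rows with the same label are orthogonal because the rows of $H_3$ are. This proves (ii).

The columns with $\theta_c(\omega)=(l,\tau)$ form $a/t$ lines of section $l$, so there are $ab/t=g$ of them. If $l\ne l_0$, they contribute $0$ to $\langle x,y_c\rangle$ by (\ref{line}). Section $l_0$ is not among the last $t$, as $a\ge t$. In that section $x$ and $y_c$ coincide on these columns when $(l_0,\tau)=\theta(x)$, and are orthogonal on them otherwise. This proves (iii).

Finally, on a given line $y_c$ and $y_d$ are either orthogonal or equal. They are equal exactly when $l>g-t$ and $\{c+j(p_1),d+j(p_1)\}=\{0,1\}$. This proves (iv). $\Box$

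\vspace{.5em}

We also need a well-known consequence of Weil's theorem.

\begin{lem}\label{weil}
Let $q>k^24^k$ be an odd prime power, let $\beta_1,\dots,\beta_k\in\F_q$ be distinct, and let $\sigma_1,\dots,\sigma_k\in\{1,-1\}$. Then some $\gamma\in\F_q$ has $\eta(\gamma-\beta_j)=\sigma_j$ for all $j$.
\end{lem}

{\bf Proof :} If $f$ is a product of $d\ge1$ distinct monic linear factors, then $|\sum_\gamma\eta(f(\gamma))|\le(d-1)\sqrt q$ [see Theorem 5.41 of Lidl and Niederreiter (1997)]. Hence
$$\sum_\gamma\prod_j\big(1+\sigma_j\eta(\gamma-\beta_j)\big)\ge q-(k-1)2^k\sqrt q>k2^{k-1}.$$
The points $\gamma=\beta_j$ contribute at most $k2^{k-1}$ in all, so some other term is positive. $\Box$

\vspace{.5em}

{\bf Proof of Theorem \ref{main} :} In both cases we shall find integers $a,b,g$ with $t\mid a$, $ab=tg$ and $b\ge t/\epsilon$, and an array with $v$ columns and $(1-t/b)v$ rows $x$. The array will satisfy (i) and (ii) of Lemma \ref{develop}, with
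\begin{equation}\label{target}
|U|\ge g,\qquad v=t|U|^2,\qquad K=vI+J+t(U\Pi+\bar U\Pi^{-1}).
\end{equation}
Here $\Pi$ is the permutation matrix of $c\mapsto c+1$.

This suffices. The row sums of $K$ are $t(|U|^2+1+U+\bar U)=t|U+1|^2$. Its eigenvalues are at least $v-2t|U|\ge(1-2/g)v$, which is positive since $g\ge b\ge2/\epsilon$. So Lemma \ref{develop} applies. It gives the stated $C_A$, and for $A\in T$ it gives $\mu_A\ge(1/2-1/g)(r-1)\ge(1/2-\epsilon)r$. Also $m=t+(1-t/b)v\ge(1-\epsilon)r$.

{\bf Proof of (b):} Take $\Gamma=\F_s$. For $2^j\ge s$, the multiplication table of $\F_{2^j}$, followed by an additive surjection onto $\Gamma$, is a generalised Hadamard matrix. Let $b\ge\max(s,t/\epsilon)$ be any power of 2, and put $a=st$, $g=sb$. The array of Lemma \ref{array} satisfies (\ref{target}) with $U=g$.

{\bf Proof of (a):} By Seberry Wallis (1976), there is a Hadamard matrix of order $a=2^jt$ for some $j\ge0$. Let $b\ge t/\epsilon$ be a power of 2, and put $g=2^jb$ and $\lambda=tg^2$. Take the array of Lemma \ref{array} over $\Z_2$, with its entries written as $\pm1$. We replace each sign by a quadratic function whose Gauss sum carries that sign. This device is due to de Launey and Dawson (1994), who applied it to Hadamard matrices; see also Sz\"oll\H{o}si (2014).

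For distinct $\gamma,\beta,\beta'\in\F_q$ and any $i,i'\in\F_q$, completing the square gives
\begin{multline}\label{gauss}
\sum_z\psi\left(\frac{(z-i)^2}{\gamma-\beta}-\frac{(z-i')^2}{\gamma-\beta'}\right)\\
=\eta(\gamma-\beta)\,\eta(\gamma-\beta')\,\eta(\beta-\beta')\,G\;\psi\left(-\frac{(i-i')^2}{\beta-\beta'}\right).
\end{multline}
Note that $\gamma$ enters the right side only through the first two signs.

Assign elements $\beta_x$ and $\beta_\theta$ of $\F_q$, all distinct, to the rows $x$ and the labels $\theta$. At most $\lambda$ elements are needed. For $l>g-t$ put $\sigma_{(l,1)}=\eta(\beta_{(l,0)}-\beta_{(l,1)})$, and put $\sigma_\theta=1$ for all other labels. Put $\sigma_x=\sigma_{\theta(x)}\eta(\beta_x-\beta_{\theta(x)})$. By Lemma \ref{weil} and Lemma \ref{array}(i), for each column $\omega$ there is a $\gamma_\omega\in\F_q$ such that, for all $x$ and $c$,
$$\eta(\gamma_\omega-\beta_x)=\sigma_x\,x(\omega),\qquad\eta(\gamma_\omega-\beta_{\theta_c(\omega)})=\sigma_{\theta_c(\omega)}\,y_c(\omega).$$
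The new array has the $v=\lambda q$ columns $(\omega,z)$, $z\in\F_q$. Its rows are
$$x^i(\omega,z)=\frac{(z-i)^2}{\gamma_\omega-\beta_x}+\frac{i^2}{\beta_x-\beta_{\theta(x)}}\quad(i\in\F_q),\qquad \tilde y_c(\omega,z)=\frac{z^2}{\gamma_\omega-\beta_{\theta_c(\omega)}} .$$
The number of rows $x^i$ is $tg(g-a)q=(1-t/b)v$. We compute the inner products.

For $i\ne i'$ and fixed $\omega$, the difference $x^i-x^{i'}$ is a non-constant affine function of $z$. So these two rows are orthogonal. For rows coming from $x\ne x'$, (\ref{gauss}) shows that the inner product is a multiple of $\sum_\omega x(\omega)x'(\omega)=0$.

In $\langle x^i,\tilde y_c\rangle$, group the columns according to $\theta_c(\omega)$. By (\ref{gauss}) and Lemma \ref{array}(iii), only the label $\theta(x)$ contributes. For that label, the second term of $x^i$ cancels the phase in (\ref{gauss}). Hence
$$\langle x^i,\tilde y_c\rangle=\sigma_x\,\sigma_{\theta(x)}\,\eta(\beta_x-\beta_{\theta(x)})\,gG=gG .$$

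In $\langle\tilde y_c,\tilde y_d\rangle$, $c\neq d$, group the columns according to the pair of labels and use Lemma \ref{array}(iv). For each of the $t$ values $l>g-t$, the first alternative there contributes $gG$ and the second contributes $\eta(-1)gG=g\bar G$. So (\ref{target}) holds with $U=gG$.

Finally, apply an additive surjection from $\F_q$ onto a group $\Gamma$ of order $s$ to all the entries. Non-trivial characters of $\Gamma$ pull back to non-trivial characters of $\F_q$, so the inner products keep the required form. $\Box$

\vspace{.5em}

{\bf Remark 4.2:} For $s\ge3$, the plans of Theorems \ref{small} and \ref{main} maximise $\min_{A\notin T}\mu_A$ among all plans on the same number of runs that are orthogonal through some set $T$, with at least two $s$-level factors outside it. We do not claim optimality among plans without this property. Indeed, the value $r-1$ is also that of an orthogonal array with $s$ fewer runs. The threshold for $q$ in Theorem \ref{main} is very large, so for experiments of moderate size the relevant series is that of Theorem \ref{small}.

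\subsection{Plans with fewer than $s^2$ runs}

For $r\le s/2$, Theorem \ref{loss}(a) forces a loss $r-\mu_A>\sqrt{r/2}$ on all but at most one of the equireplicate factors outside $T$. We show that the order $\sqrt r$ cannot be improved. Here $s$ need not be a prime power. An $OA(\nu,M,k,2)$ is an orthogonal array of strength two with $\nu$ columns, $M$ rows and $k$ symbols.

\begin{theo}\label{sparse}
(a) Suppose an $OA(\nu,M,k,2)$ exists, with $M\ge2$ and $k\ge8$. For every $s>k$ there is a connected equireplicate plan for an $s^{M+2}$ experiment on $3\nu s$ runs that is strictly orthogonal through a pair $T$ and has $\mu_A>(1-8/k)\,r$ for $A\notin T$.

(b) In particular, let $k\ge8$ be a prime power and $r=3k^2$. For every $s\ge2r$ there is such a plan with $k+3$ factors and $r-\mu_A<14\sqrt r$ for $A\notin T$.
\end{theo}

We place an orthogonal array in each cell, as Bagchi (2007, Theorem 3.2) does in each block of a block design. The levels are chosen using Theorem 1.1 of Marcus, Spielman and Srivastava (2018). It says that for every $d\ge3$ and every $s$ there are $d$ permutation matrices of order $s$ whose sum has norm at most $2\sqrt{d-1}$ on contrasts.

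\vspace{.5em}

{\bf Proof :} Write $k=k_1+k_2$ with $k_1,k_2\ge3$. Take three such families of permutations,
$$\{\rho_1,\rho_2,\rho_3\},\qquad\{\pi_1,\dots,\pi_{k_1}\},\qquad\{\pi_{k_1+1},\dots,\pi_k\}.$$
Let $M_1,M_2$ be the sums of the matrices of the last two families. For each level $x$ and each $j\in[3]$, form a cell of $\nu$ runs, one for each column of the orthogonal array. In this cell put $A_1=x$ and $A_2=\rho_j(x)$. Each row of the array gives a further factor, by replacing the symbol $i\in[k]$ with $\pi_i(A_1)$ if $i\le k_1$ and with $\pi_i(A_2)$ otherwise.

All factors are equireplicate with $r=3\nu$. The pair $T=\{A_1,A_2\}$ is connected, because $N_{A_1A_2}$ has norm at most $2\sqrt2\,\nu<r$ on contrasts.

For $A\notin T$, averaging the rows of $X_A$ over each cell gives $W=(X_{A_1}M_1+X_{A_2}M_2)/k$. Its columns lie in ${\cal C}(X_T)$, so $W=P_TX_A$. Since the array has strength two, the matrices $Z_A=X_A-W$ are mutually orthogonal. For a unit contrast $p$,
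$$\|Wp\|\le\frac{2\sqrt r}{k}\left(\sqrt{k_1-1}+\sqrt{k_2-1}\right)<\sqrt{8r/k}.$$
So $\|Z_Ap\|^2>(1-8/k)r\ge0$, and $Z_A$ has rank $s-1$.

The rows of $M_c$ are integer vectors with sum $k_c<s$, so they are not constant. Hence $M_cp$ is a non-zero contrast for some contrast $p$. As $T$ is connected, ${\cal C}(W)$ lies in neither ${\cal C}(X_{A_1})$ nor ${\cal C}(X_{A_2})$. Lemma \ref{common} now gives (a).

For (b), use an $OA(k^2,k+1,k,2)$ [see Hedayat, Sloane and Stufken (1999)], and note that $8r/k=8\sqrt{3r}<14\sqrt r$. $\Box$

\section{References}
\begin{enumerate}

\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint, December 2020.

\item Bagchi, S. (2007). Orthogonal main effect plans on blocks of small size. arXiv:math/0701157.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, p: 243-249.

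\item Bagchi, S. (2019). Inter-class orthogonal main effect plans for asymmetrical experiments. Sankhya B, vol. 81, p: 93-122.

\item de Launey, W. and Dawson, J.E. (1994). An asymptotic result on the existence of generalised Hadamard matrices. J. Combin. Theory Ser. A, vol. 65, p: 158-163.

\item Eccleston, J.A. and Russell, K.G. (1975). Connectedness and orthogonality in multi-factor designs. Biometrika, vol. 62, p: 341-345.

\item Hedayat, A.S., Sloane, N.J.A. and Stufken, J. (1999). Orthogonal Arrays: Theory and Applications. Springer.

\item Lidl, R. and Niederreiter, H. (1997). Finite Fields, second edition. Cambridge University Press.

\item Marcus, A.W., Spielman, D.A. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. SIAM J. Comput., vol. 47, p: 2488-2509. Theorem numbering as in arXiv:1505.08010.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, p: 1185-1208.

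\item Seberry Wallis, J. (1976). On the existence of Hadamard matrices. J. Combin. Theory Ser. A, vol. 21, p: 188-195.

\item Sz\"oll\H{o}si, F. (2014). Mutually unbiased bases, Gauss sums and the asymptotic existence of Butson Hadamard matrices. RIMS K\^oky\^uroku, no. 1872.

\end{enumerate}

\end{document}
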